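# A SHORT PROOF OF STRONG CONVERGENCE FOR A SPLIT FIXED POINT CONSTRAINT EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the strong convergence theorem of Olona, Maharaj and Narain for an inertial viscosity algorithm that solves a mixed equilibrium problem under split fixed point constraints in real Hilbert spaces. The constraint mappings $S$ and $T$ are demimetric, with $I-S$ and $I-T$ demiclosed at zero. The argument rests on one inequality for the unsquared distance to the limit. It needs no preliminary proof of boundedness and no auxiliary lemma on real sequences. Demiclosedness is used in the original proof but omitted from the original statement, and a scalar example shows that the theorem is false without it.

*Key words and phrases:* Mixed equilibrium problem; Demimetric mappings; Split common fixed point problem; Viscosity approximation.

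2010 *Mathematics Subject Classification.* 47J25, 65K15, 65J15, 90C33.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. Given mappings $S$ in $H_1$ and $T$ in $H_2$, the Split Common Fixed Point Problem (SCFPP) of Censor and Segal [5] asks for

$$x\in Fix(S)\quad\text{with}\quad Ax\in Fix(T). \tag{1.1}$$

In 2017, Wang [16] solved (1.1) for directed mappings by moving against the direction $x-Sx+A^*(I-T)Ax$, with a step size that does not involve $\|A\|$. In 2019, Chen *et al.* [6] extended this method to demimetric mappings.

Let $C\subset H_1$ be nonempty, closed and convex, and let $F:C\times C\to\mathbb R$ and $\phi:C\to\mathbb R$. The Mixed Equilibrium Problem (MEP) asks for $x\in C$ with

$$F(x,y)+\phi(y)-\phi(x)\ge0,\quad\forall\,y\in C. \tag{1.2}$$

Its solution set is written $MEP(F,\phi)$. The case $\phi=0$ is the equilibrium problem of Blum and Oettli [4].

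In 2024, Olona, Maharaj and Narain [11] combined the self-adaptive step with the resolvent of (1.2), the inertial extrapolation of Polyak [12] and the viscosity method of Moudafi [10]. Their main result [11, Theorem 3.2] asserts strong convergence to a common solution of (1.1) and (1.2). Their proof first bounds the iterates and then derives two recursions for the squared distance to the limit. It identifies weak cluster points by an argument along line segments and concludes with a lemma of Saejung and Yotkaew [13].

This is the usual route for viscosity methods, with the lemmas of Xu [17] and Maingé [8] as alternatives in the last step. Aoyama and Kohsaka [2] gave a general theorem for sequences of quasinonexpansive mappings. The most economical treatment we know of a comparable problem is the recent one of Sulaver [14], which has no inertial term and allows vanishing resolvent parameters. It also uses a boundedness induction, a squared recursion, a scalar lemma and the segment argument [14, Lemmas 2.1–2.3].

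In this article we prove the theorem of [11] without these four steps. Let $d_n$ be the distance from the $n$th iterate to the intended limit. We show that, for a fixed $\gamma>0$ and every $\eta>0$,

$$d_{n+1}\le\max\{\eta,\,(1-\gamma\alpha_n)d_n\}\quad\text{for all large }n, \tag{1.3}$$

where $\alpha_n$ is the viscosity weight. Convergence follows at once. At the indices where (1.3) fails, the single inequality (3.7) shows that the iterates are bounded, that the residuals vanish, and finally that $d_n\to0$. Since the distance is not squared, inertia contributes only one additive error.

The idea of examining only the indices at which descent fails is due to Maingé [8]; see also [13], [14, Lemma 2.2] and [3, Lemma 3.1]. Measuring progress by a difference of unsquared distances is the idea behind strong quasinonexpansiveness, as in [2]. Lemmas 2.2 and 3.1 are standard computations, which we prove in full. Our contribution is the direct derivation of (1.3) from (3.7).

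The statement printed in [11] leaves out some hypotheses that its proof uses, most importantly the demiclosedness of $I-S$ and $I-T$ at zero. We state them explicitly and compare the two formulations in Remark 1.

Section 2 contains the definitions and the facts about (1.2) that we need. Section 3 presents the algorithm and the convergence proof. Section 4 gives an example which illustrates the theorem and shows that demiclosedness cannot be dropped.

## 2. PRELIMINARIES

Throughout this section, $C$ and $D$ are nonempty closed convex subsets of a real Hilbert space $H$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The metric projection $P_D$ is nonexpansive and satisfies $\langle x-P_Dx,q-P_Dx\rangle\le0$ for all $x\in H$ and $q\in D$.

**Definition 2.1.** Let $U:D\to H$ have a fixed point.

(i) $U$ is *$k$-demimetric* [15], where $k<1$, if for every $q\in Fix(U)$,
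$$2\langle x-Ux,x-q\rangle\ge(1-k)\|x-Ux\|^2,\quad\forall\,x\in D. \tag{2.1}$$

(ii) $I-U$ is *demiclosed at zero* if $x_n\in D$, $x_n\rightharpoonup q$ and $x_n-Ux_n\to0$ imply $q\in Fix(U)$.

Any $q\in D$ that satisfies (2.1) is a fixed point, as the choice $x=q$ shows. Hence the fixed point set of a demimetric mapping is the intersection of $D$ with closed half-spaces, and so it is closed and convex.

We use the following conditions on $F:C\times C\to\mathbb R$, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The following classical result says that the resolvent appearing in the algorithm is defined.

**Lemma 2.1** ([4]; [7, Lemma 2.12]). *If $G:C\times C\to\mathbb R$ satisfies (A1)–(A4), then for each $r>0$ and $w\in H$ there is exactly one $u\in C$ such that*
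$$G(u,y)+\frac1r\langle y-u,u-w\rangle\ge0,\quad\forall\,y\in C.$$

Let $F$ satisfy (A1)–(A4) and let $\phi:C\to\mathbb R$ be convex and lower semicontinuous. Then $G(x,y)=F(x,y)+\phi(y)-\phi(x)$ also satisfies (A1)–(A4), and we write $T_r^{F,\phi}w$ for the corresponding point $u$. Following [1], put

$$\mathcal B=\{(u,\xi)\in C\times H:\ G(u,y)\ge\langle\xi,y-u\rangle\ \ \forall\,y\in C\}.$$

By definition, $q\in MEP(F,\phi)$ if and only if $(q,0)\in\mathcal B$. Also, $u=T_r^{F,\phi}w$ implies $(u,(w-u)/r)\in\mathcal B$. Part (ii) of the next lemma uses the easy half of Minty's characterization of maximal monotonicity [9].

**Lemma 2.2.** *With $F$ and $\phi$ as above:*

(i) *$\langle\xi-\xi',u-u'\rangle\ge0$ for all $(u,\xi),(u',\xi')\in\mathcal B$.*

(ii) *A point $q\in H$ lies in $MEP(F,\phi)$ if and only if $\langle\xi,u-q\rangle\ge0$ for all $(u,\xi)\in\mathcal B$. In particular, $MEP(F,\phi)$ is closed and convex.*

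*Proof.* By (A2),
$$0\ge G(u,u')+G(u',u)\ge\langle\xi,u'-u\rangle+\langle\xi',u-u'\rangle,$$
which is (i). Necessity in (ii) follows by taking $(u',\xi')=(q,0)$. For sufficiency, take $u=T_1^{F,\phi}q$ and $\xi=q-u$. Then $-\|q-u\|^2\ge0$, so $(q,0)=(u,\xi)\in\mathcal B$. ∎

## 3. MAIN RESULT

The set of common solutions of (1.1) and (1.2) is

$$\Gamma=\{x\in Fix(S)\cap MEP(F,\phi):\ Ax\in Fix(T)\}.$$

We work under the following assumptions.

- (B1) $C,D_1\subset H_1$ and $D_2\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces.
- (B2) $S:D_1\to H_1$ is $\beta$-demimetric and $T:D_2\to H_2$ is $\mu$-demimetric, where $\beta,\mu<1$. Both $I-S$ and $I-T$ are demiclosed at zero.
- (B3) $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$.
- (B4) $F:C\times C\to\mathbb R$ satisfies (A1)–(A4), and $\phi:C\to\mathbb R$ is convex and lower semicontinuous.
- (B5) $\Gamma\ne\emptyset$.
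- (B6) $f$ is a contraction with constant $c\in[0,1)$ from a subset of $H_1$ containing $C$ into $H_1$.

By Section 2, $\Gamma$ is closed and convex. Banach's principle on $\Gamma$ therefore gives a unique point $p=P_\Gamma f(p)$, and

$$\langle f(p)-p,q-p\rangle\le0,\quad\forall\,q\in\Gamma. \tag{3.1}$$

**Algorithm 1** ([11]).

**Initialization:** Put $m=\min\{1-\beta,1-\mu\}$. Take $x_0,x_1\in C$, $\theta\in(0,1)$, $\alpha\in(0,m)$, and sequences $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$, $r_n>0$, $\epsilon_n\ge0$ such that

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $\limsup_n\beta_n<1$;
- (C3) $\liminf_n r_n>0$;
- (C4) $\epsilon_n/\alpha_n\to0$.

**Step 1:** Let $\bar\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\bar\theta_n=\theta$ otherwise. Choose $\theta_n\in[0,\bar\theta_n]$ and set
$$w_n=x_n+\theta_n(x_n-x_{n-1}).$$

**Step 2:** Set
$$\begin{cases}
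u_n=T_{r_n}^{F,\phi}w_n,\qquad y_n=\beta_nw_n+(1-\beta_n)u_n,\\
z_n=y_n-Sy_n+A^*(Ay_n-TAy_n),\qquad v_n=y_n-\alpha\tau_nz_n,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)v_n,
\end{cases} \tag{3.2}$$
where
$$\rho_n=\|y_n-Sy_n\|^2+\|Ay_n-TAy_n\|^2,$$
and $\tau_n=\rho_n/\|z_n\|^2$ if $z_n\ne0$, while $\tau_n=1$ if $z_n=0$.

**Remark 1.** (a) In [11], $S$ and $T$ are self-mappings of closed convex sets $C$ and $Q$, which is covered by $D_1=C$ and $D_2=Q$. The iteration may leave these sets. As in [11], we consider an infinite sequence generated by the algorithm, so $Sy_n$, $TAy_n$ and $f(x_n)$ are understood to be defined. This is automatic when the three mappings are defined everywhere.

(b) The proof in [11] uses (B6), the demiclosedness in (B2), the conditions on $\phi$ in (B4) and the bound $\theta_n\le\bar\theta_n$, although its theorem does not list them. The limit in (A3) is misprinted there.

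(c) We do not need the coercivity condition or the boundedness of $C$, labelled (A5) and (A6) in [11]. Nor do we need $\liminf_n\beta_n>0$, $\beta,\mu>0$ or $z_n\ne0$.

**Lemma 3.1.** *For every $n\geq1$, we have $\tau_n\ge(1+\|A\|^2)^{-1}$, $\|v_n-y_n\|^2=\alpha^2\tau_n\rho_n$ and*
$$(1-\beta_n^2)\|w_n-u_n\|^2+\alpha(m-\alpha)\tau_n\rho_n\le\|w_n-p\|^2-\|v_n-p\|^2. \tag{3.3}$$

*Proof.* Adding (2.1) for $S$ at $y_n$ and for $T$ at $Ay_n$ gives
$$2\langle z_n,y_n-p\rangle\ge m\rho_n. \tag{3.4}$$
In particular, $z_n=0$ forces $\rho_n=0$. Thus $\tau_n\|z_n\|^2=\rho_n$ in all cases, and so $\|v_n-y_n\|^2=\alpha^2\tau_n\rho_n$. The bound on $\tau_n$ follows from the Cauchy–Schwarz estimate $\|z_n\|^2\le(1+\|A\|^2)\rho_n$.

Expanding the square and using (3.4), we get
$$\|v_n-p\|^2\le\|y_n-p\|^2-\alpha(m-\alpha)\tau_n\rho_n.$$
Lemma 2.2(ii) gives $\langle w_n-u_n,u_n-p\rangle\ge0$, that is, $\langle w_n-u_n,w_n-p\rangle\ge\|w_n-u_n\|^2$. Since $y_n=w_n-(1-\beta_n)(w_n-u_n)$, a second expansion yields
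$$\|y_n-p\|^2\le\|w_n-p\|^2-(1-\beta_n^2)\|w_n-u_n\|^2.$$
The sum of the last two displays is (3.3). ∎

**Theorem 3.2.** *Assume (B1)–(B6) and (C1)–(C4). Then every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the point $p=P_\Gamma f(p)\in\Gamma$.*

*Proof.* Put
$$d_n=\|x_n-p\|,\qquad g_n=\|w_n-p\|-\|v_n-p\|,\qquad\gamma=\frac{1-c}{2}.$$
By (3.3), $g_n\ge0$. By Step 1, $\|w_n-x_n\|\le\epsilon_n$, so $\|v_n-p\|\le d_n+\epsilon_n-g_n$.

Fix $\eta>0$. We claim that, for some $N$,
$$d_{n+1}\le\max\{\eta,\,(1-\gamma\alpha_n)d_n\},\quad\forall\,n\ge N. \tag{3.5}$$
The theorem follows from this claim. Indeed, induction gives
$$d_{n+1}\le\max\Big\{\eta,\ d_N\prod_{k=N}^n(1-\gamma\alpha_k)\Big\},$$
the product tends to $0$ by (C1), and $\eta$ is arbitrary.

Suppose that the inequality in (3.5) fails for all $n$ in an infinite set $J$. From now on $n\in J$, and all limits are taken along $J$. We have
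$$x_{n+1}-p=(1-\alpha_n)(v_n-p)+\alpha_n(f(x_n)-f(p))+\alpha_n(f(p)-p).$$
Take the inner product with the unit vector $(x_{n+1}-p)/d_{n+1}$, and write $h_n=\langle f(p)-p,x_{n+1}-p\rangle/d_{n+1}$. This gives
$$d_{n+1}\le(1-2\gamma\alpha_n)d_n+\epsilon_n-(1-\alpha_n)g_n+\alpha_nh_n. \tag{3.6}$$
Since $d_{n+1}>(1-\gamma\alpha_n)d_n$, we obtain
$$\gamma d_n+\frac{1-\alpha_n}{\alpha_n}\,g_n\le\frac{\epsilon_n}{\alpha_n}+h_n. \tag{3.7}$$

The right side of (3.7) is bounded, by (C4) and $|h_n|\le\|f(p)-p\|$. Hence $d_n$ is bounded on $J$ and $g_n\to0$. It follows that $w_n$, $v_n$ and $f(x_n)$ are bounded on $J$, and that the right side of (3.3), which is at most $2g_n\|w_n-p\|$, tends to $0$. Lemma 3.1 and (C2) now give
$$w_n-u_n\to0,\qquad\rho_n\to0,\qquad v_n-y_n\to0.$$
Moreover, $w_n-x_n\to0$, $\|y_n-w_n\|\le\|u_n-w_n\|$ and $x_{n+1}-v_n=\alpha_n(f(x_n)-v_n)\to0$. Thus $u_n$, $y_n$ and $x_{n+1}$ all differ from $x_n$ by terms tending to $0$. After passing to an infinite subset of $J$, we may assume that these four sequences converge weakly to one point $q$.

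Since $\rho_n\to0$ and $Ay_n\rightharpoonup Aq$, demiclosedness gives $q\in Fix(S)$ and $Aq\in Fix(T)$. By (C3), $\xi_n=(w_n-u_n)/r_n\to0$. For each $(u,\xi)\in\mathcal B$, Lemma 2.2(i) gives $\langle\xi-\xi_n,u-u_n\rangle\ge0$, and in the limit $\langle\xi,u-q\rangle\ge0$. By Lemma 2.2(ii), $q\in MEP(F,\phi)$. Therefore $q\in\Gamma$.

By (3.1),
$$d_{n+1}h_n\to\langle f(p)-p,q-p\rangle\le0.$$
As $d_{n+1}>\eta$, this implies $\limsup h_n\le0$, and (3.7) forces $d_n\to0$. Since $x_{n+1}-x_n\to0$, also $d_{n+1}\to0$, which contradicts $d_{n+1}>\eta$. This proves (3.5), and with it the theorem. ∎

## 4. NUMERICAL EXAMPLE

In the following example the iterates can be computed exactly. Two choices of $S$ generate the same sequence, and only the first satisfies the demiclosedness assumption.

**Example 4.1.** Let $H_1=H_2=\mathbb R$, $C=D_1=D_2=[0,2]$, $A=I$, $T=I$, $F=0$, $\phi=0$ and $f\equiv2$. Then $T_r^{F,\phi}=P_C$ and $\Gamma=Fix(S)$. For $1<x\le2$ put $Sx=(x+1)/2$, and on $[0,1]$ define $S$ in one of two ways.

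**Case 1.** $Sx=x$ on $[0,1]$, so that $\Gamma=[0,1]$.

**Case 2.** $Sx=0$ on $[0,1]$, so that $\Gamma=\{0\}$.

In both cases $S$ maps $C$ into itself, and $0\le x-Sx\le x-q$ whenever $q\in Fix(S)$ and $Sx\ne x$. Hence $S$ is $\frac12$-demimetric, as is $T$. Take
$$\beta=\mu=\theta=\beta_n=\tfrac12,\quad\alpha=\tfrac14,\quad\alpha_n=\tfrac1{n+1},\quad r_n=1,\quad\epsilon_n=0,\quad x_0=x_1=2.$$
If $x_n\in(1,2]$, then $w_n=y_n=x_n$, $z_n=(x_n-1)/2\ne0$ and $\tau_n=1$. Therefore
$$x_{n+1}-1=\frac1{n+1}+\frac{7n}{8(n+1)}(x_n-1)\in(0,1].$$
By induction,
$$x_n=1+\frac8n\Big(1-\big(\tfrac78\big)^n\Big)\to1.$$

In Case 1, $S$ is continuous, so $I-S$ is demiclosed at zero. The limit is $P_\Gamma(2)=1$, as Theorem 3.2 predicts.

In Case 2, all the hypotheses printed in [11] hold, including the boundedness of $C$ and the coercivity condition, which is vacuous for bounded $C$. Nevertheless the limit $1$ is not in $\Gamma$. Here $I-S$ is not demiclosed at zero, since $x_n-Sx_n\to0$ while $S1\ne1$. Interchanging $S$ and $T$ produces the same iterates, so neither demiclosedness assumption can be removed.

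## REFERENCES

[1] K. AOYAMA, Y. KIMURA and W. TAKAHASHI, Maximal monotone operators and maximal monotone functions for equilibrium problems, *J. Convex Anal.*, **15** (2008), pp. 395–409.

[2] K. AOYAMA and F. KOHSAKA, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, **2014** (2014), Article 17.

[3] P. BARROS, V. GUIGUES, R. BEHLING and L.-R. SANTOS, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[4] E. BLUM and W. OETTLI, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), pp. 123–145.

[5] Y. CENSOR and A. SEGAL, The split common fixed point problem for directed operators, *J. Convex Anal.*, **16** (2009), pp. 587–600.

[6] X. CHEN, Y. SONG, J. HE and L. GONG, Self-adaptive algorithms for the split common fixed point problem of the demimetric mappings, *J. Appl. Math. Phys.*, **7** (2019), pp. 2187–2199.

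[7] P. L. COMBETTES and S. A. HIRSTOAGA, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6** (2005), pp. 117–136.

[8] P.-E. MAINGÉ, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), pp. 899–912.

[9] G. J. MINTY, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), pp. 341–346.

[10] A. MOUDAFI, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), pp. 46–55.

[11] M. A. OLONA, A. MAHARAJ and O. K. NARAIN, A new iterative approximation of a split fixed point constraint equilibrium problem, *Aust. J. Math. Anal. Appl.*, **21** (2024), No. 1, Art. 16.

[12] B. T. POLYAK, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.*, **4** (1964), pp. 1–17.

[13] S. SAEJUNG and P. YOTKAEW, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), pp. 742–750.

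[14] E. SULAVER, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

[15] W. TAKAHASHI, The split common fixed point problem and the shrinking projection method in Banach spaces, *J. Convex Anal.*, **24** (2017), pp. 1015–1028.

[16] F. WANG, A new iterative method for the split common fixed point problem in Hilbert spaces, *Optimization*, **66** (2017), pp. 407–415.

[17] H. K. XU, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), pp. 240–256.
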